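# Easy to Solve, Hard to Optimise: A Dichotomy for Independent Goals over Resource Libraries

Claude

*Autonomous unpublished manuscript*

## Abstract

Goal regression yields generalised plans for domains whose goals can be achieved one at a time, yet many such domains are hard to solve optimally. We determine exactly which ones are hard, among families described by a finite *resource library*. In such a family, each goal has a fixed menu of subplans that may be interleaved. Plan cost is a sum over shared resources, and problems may connect goals to resources in any way. We assume that goals are independent in the sense that postponing a goal preserves feasibility. Every such family satisfies one of two alternatives. Either a fixed sequence of loops over the goals, after a polynomial-time choice of subplans, is optimal on all problems, or the optimal cost is NP-hard to approximate within some constant factor. Linear programs built from single-resource problems decide which holds. If every choice of subplans is feasible and P ≠ NP, then optimal planning is tractable exactly when a cost partitioning bound is always exact.

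## 1 Introduction

Generalised planning (GP) seeks one program for a whole family of planning problems. Chen et al. (2025) showed that goal regression learns such programs when goals can be achieved independently by short subplans. Their planner MOOSE is evaluated on domains that they call Easy-to-Solve, Hard-to-Optimise (ESHO). Its guarantee for optimal planning still relies on search. It also assumes that some optimal plan achieves the goals one after another, which fails when overlapping the work on several goals saves actions.

This leaves two questions. Which goal-independent domains are ESHO? And what does an optimal generalised plan look like in the others? The complexity of benchmark domains has mostly been settled one domain at a time (Helmert 2003; Helmert, Mattmüller, and Röger 2006).

We answer both questions for families generated by finitely many types of shared resources, such as vehicles or tools. Each type has a fixed number of users. Its cost may depend arbitrarily on their subplans and on how those subplans are interleaved, as long as postponing a user preserves feasibility. The family contains every problem that can be assembled from these types. Our contributions for such families are as follows.

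- We give a terminating synthesis procedure. When it succeeds, its output solves every problem optimally in polynomial time.
- We prove that the procedure is complete. When it fails, optimal planning is NP-hard, even to approximate within some constant factor.
- We characterise the ESHO families, assuming P ≠ NP and that all choices of subplans are feasible. They are those in which cost partitioning underestimates at least one problem.

## 2 Planning Background and Notation

**Mathematical Notation.** Let $[k]=\{1,\dots,k\}$. An operation $c$ is *cyclic* if $c(a_1,\dots,a_p)=c(a_2,\dots,a_p,a_1)$ for all arguments. Operations act on tuples coordinatewise.

**Schedules.** Fix a finite nonempty set $M$ of *subplans*, each with $d\ge1$ *steps*. Shorter subplans are padded with idle steps. A *schedule* of a finite set $X$ of goals assigns a subplan to each goal and linearly orders the steps $X\times[d]$, with $(x,1)<\dots<(x,d)$ for each $x$. It is *serial* if the steps of each goal are consecutive. To *postpone* a goal is to move all its steps to the end. We write $S|Y$ for the restriction of $S$ to $Y\subseteq X$.

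**Definition 1 (Resource Library).** A *resource type* $I$ of arity $k$ assigns a cost $I(S)\in\mathbb N_0\cup\{\infty\}$ to each schedule $S$ of its *ports* $[k]$. A *library* $\mathcal L$ is a set of resource types, finite unless stated otherwise.

A *problem* $J$ over $\mathcal L$ consists of a set of goals and a list of resources $I(x_1,\dots,x_k)$, each on distinct goals. The cost $J(S)$ of a schedule is the sum of the costs of its restrictions to the resources. The least cost is $\mathrm{opt}(J)$. A schedule is *optimal* if its cost is finite and equals $\mathrm{opt}(J)$.

For $a\in M^k$, let $\psi_I(a)$ be the least cost under $I$ of a schedule with subplans $a$.

**Definition 2 (Goal Independence).** A library is *goal independent* if postponing a port never changes a finite cost to $\infty$. It is *fully goal independent* if, in addition, every $\psi_I$ takes only finite values.

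Under full goal independence, repeated postponement shows that every serial schedule has finite cost. Satisficing planning is then trivial.

**Example 1 (Vehicles).** Let the two steps of a goal be loading and unloading. A vehicle has a strongly connected map, a start location and a positive capacity. Each port has an origin, a destination and a set of subplans under which it uses the vehicle. The cost is the number of moves needed, or $\infty$ if the capacity is exceeded. Every library of vehicles is fully goal independent.

**STRIPS Planning.** Call a STRIPS problem *factored* if it has three properties.

1. Each goal atom is achieved by executing one of its subplans once, with private atoms recording its progress.
2. The remaining atoms are partitioned into resources.
3. Each action that is not a step mentions the atoms of only one resource.

Chen et al. (2025) say that a problem has *polynomial true goal independence* (pTGI) if achieving its goal atoms in any order, each by any optimal plan, solves it, and these plans can be found in polynomial time.

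**Proposition 3.**

(a) The optimal plan length of a factored STRIPS problem equals $\mathrm{opt}(J)$ for a problem $J$ with the same resources and one further unary resource per goal.

(b) Every library has a lifted STRIPS domain and a polynomial-time translation of problems under which plans correspond to schedules of finite cost. The plan for $S$ has length $J(S)+d(2n+w)$, where $n$ is the number of goals and $w$ is the total arity of the resources. If the library is fully goal independent, the translated problems have pTGI.

### Problem Statement: Optimal Generalised Planning

The training problems are the problems with a single resource. Evaluating their finitely many schedules gives the cost tables of $\mathcal L$. The testing problems are all problems over $\mathcal L$. We seek a program that, in polynomial time, returns an optimal schedule for any testing problem or reports that none exists.

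## 3 Generalised Planning via Loop Programs

**Definition 4 (Loop Program).** A *loop program* $\Pi$ consists of a set $M'\subseteq M$, a sequence of at most $|M|d$ loops marked *forward* or *backward*, and an assignment of each $(m,i)\in M'\times[d]$ to a loop. The assignment is nondecreasing in $i$.

Given subplans $f:X\to M'$ and an enumeration $\tau$ of $X$, the schedule $\Pi(f,\tau)$ runs the loops in turn. Each loop visits the goals in the order $\tau$ or its reverse, as marked, and executes those steps of each goal that are assigned to it.

For $a\in M'^k$, let $\varphi_I(a)=\max_\tau I(\Pi(a,\tau))$, where $\tau$ ranges over enumerations of the ports. For a problem $J$, let $\Phi_J(f)$ and $\Psi_J(f)$ be the sums of $\varphi_I$ and $\psi_I$ over its resources under the subplans $f$.

### 3.1 Synthesising Loop Programs

Let $p$ be the least prime larger than $|M|$ and all arities in $\mathcal L$.

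**Definition 5 (Certificate).** A *certificate* for $\mathcal L$ is a loop program $\Pi$ together with a probability distribution $\omega$ on cyclic operations $c:M^p\to M'$ such that

$$\mathbb E_{c\sim\omega}\,\varphi_I\big(c(a^1,\dots,a^p)\big)\le\frac1p\sum_{j=1}^p\psi_I(a^j)\tag{1}$$

for every $I\in\mathcal L$ and all $a^1,\dots,a^p$ for which the right side is finite.

There are finitely many loop programs. For each one, discard the operations that make a required value on the left infinite. Then (1) is a linear program in $\omega$. Synthesis solves these linear programs and returns a certificate if one is feasible. The procedure terminates, although we do not claim that it is efficient in the size of the library.

### 3.2 Optimal Planning with Loop Programs

To instantiate a certificate on $J$, compute a minimiser $f$ of $\Phi_J$. If $\Phi_J(f)=\infty$, report that no plan exists. Otherwise return $\Pi(f,\tau)$ for an arbitrary enumeration $\tau$.

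**Example 2 (Trailers).** Let $M=\{\text{air},\text{road}\}$ and $d=2$, with unary resources charging finite prices. A trailer has two ports and costs 0 if both goals go by air. It costs 1 if exactly one goes by road, or if both do and their loading-to-unloading intervals are nested. Otherwise it costs 2.

Consider the program that loads in a forward loop and unloads in a backward loop. It has $\varphi_I=\psi_I$, and these functions are submodular. Hence the uniform distribution on the $p$ order statistics satisfies (1), and the subplans can be chosen by a minimum cut. Serial schedules are in general suboptimal here.

## 4 Soundness and Completeness Conditions

All proofs are in the appendix.

**Theorem 6 (Soundness).** If a finite library has a certificate, then instantiation runs in polynomial time and solves every problem $J$ optimally. Moreover, $\mathrm{opt}(J)=\min\Psi_J$.

**Theorem 7 (Completeness).** If a finite goal-independent library has no certificate, then for some $\varepsilon>0$ it is NP-hard to approximate $\mathrm{opt}(J)$ within a factor $1+\varepsilon$. The same holds for optimal plan length in the domain of Proposition 3(b).

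The proof rewrites schedules into a normal form that preserves optimality. If the order of steps still matters in normal form, the library can express feedback arc set. Otherwise a loop program is optimal, and only the choice of subplans can be hard.

The boundary can also be described by two lower bounds on $\mathrm{opt}(J)$. The *decoupled bound* $h_{\rm dec}(J)=\min\Psi_J$ lets each resource order its users as it likes. The *cost partitioning bound* also lets each resource choose their subplans:

$$h_{\rm cp}(J)=\max_\theta\sum_{R}\min_S\Big(I_R(S)+\sum_{x\in R}\theta_{R,x}(\text{subplan of }x\text{ in }S)\Big).$$

Here $R$ ranges over resources, $I_R$ is the type of $R$, and the real transfers $\theta$ satisfy $\sum_{R\ni x}\theta_{R,x}(m)=0$ for all $x$ and $m$. This is cost partitioning with one abstraction per resource (cf. Katz and Domshlak 2010; Pommerening et al. 2015).

**Corollary 8 (Characterisation of ESHO).** Assume P ≠ NP. For a finite goal-independent library, the following are equivalent.

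1. Optimal planning is solvable in polynomial time.
2. Optimal planning has a polynomial-time approximation scheme.
3. The library has a certificate.
4. The bound $h_{\rm dec}$ is exact on all problems and computable in polynomial time.

For a fully goal-independent library, these conditions hold if and only if $h_{\rm cp}$ is exact on all problems.

Thus, for a finite goal-independent library with no certificate, no polynomial-time planner comes arbitrarily close to optimal unless P = NP. This includes any polynomial-time planner based on regression over a fixed number of goal conjuncts.

The structural conclusion extends to infinite libraries, such as vehicles with arbitrary maps and arbitrarily many users.

**Corollary 9 (Unbounded Sharing).** Let $\mathcal L$ be goal independent and possibly infinite, with $M$ and $d$ fixed. Then either some finite sublibrary is hard as in Theorem 7, or both of the following hold: $h_{\rm dec}$ is exact on all problems, and a single loop program is optimal on every solvable problem for suitable subplans and any enumeration.

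**Example 3 (Hardness from One Problem).** A vehicle of capacity one starts at $A$ on the complete map $\{A,B,C\}$. Port 1 always travels from $A$ to $B$, and port 2 from $B$ to $C$. The two feasible orders cost 2 and 4. Attach two goals to two such vehicles, with the ports exchanged. Then $h_{\rm dec}=4$ and $\mathrm{opt}=6$. By Theorems 6 and 7, every finite goal-independent library containing this vehicle is hard to approximate.

## 5 Related Work, Discussion and Conclusion

Korf (1987) studied independent and serialisable subgoals. Chen et al. (2025) classify plan existence under related notions, and Chen et al. (2026) use goal independence for bilevel policies. Stein et al. (2026) obtain provably complete generalised plans for individual domains. Haslum and Corrêa (2024) observe that the tractability of lifted domains is largely unexplored. Our model is close to plan merging (Yang, Nau, and Hendler 1992) and factored planning (Brafman and Domshlak 2006), where hardness results and sufficient conditions for tractability are known.

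The closest classifications concern valued constraints. Kolmogorov, Krokhin, and Rolínek (2017), together with Bulatov (2017) and Zhuk (2020), cover costs that depend only on the choice of subplans. Bodirsky, Bonnet, and Semanišinová (2024), building on Bodirsky and Kára (2010), cover one subplan with one step. They also allow ties and arbitrary hard ordering constraints. Bodirsky et al. (2022) and Bodirsky and Grzywaczyk (2026) treat richer ordered structures without costs. To our knowledge, no earlier classification combines costs, alternative subplans and interleaving.

Several tools are borrowed. The normal form adapts model-complete cores (Bodirsky 2007), canonical functions (Bodirsky and Pinsker 2021) and their combination by Mottet and Pinsker (2021). Lemma 16 uses the principle that order-invariant random arrays are exchangeable (Kallenberg 1992), and we prove the case needed. Lemma 17 follows the algebraic method of Kozik and Ochremiak (2015).

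Our hardness results concern all problems over a library. A generator that restricts how goals meet resources may produce an easier subfamily. Some closure assumption is needed for a dichotomy, since a hard family can be thinned by the method of Ladner (1975). In our hard problems, a goal may use unboundedly many resources. We do not treat unbounded menus of subplans.

In conclusion, for finite goal-independent libraries, loops with a tractable choice of subplans account for all of polynomial-time optimal planning, unless P = NP. Natural next steps are to bound the number of resources per goal and to find the best approximation factor for each ESHO library.

## A Proofs of Theorems

### A.1 Results Used

**(R1)** Every continuous action of $\mathrm{Aut}(\mathbb Q,<)$, with the topology of pointwise convergence, on a nonempty compact Hausdorff space has a fixed point (Pestov 1998).

**(R2)** Take finitely many cost functions on a finite domain. Suppose that a distribution on cyclic operations of arity $p\ge2$ satisfies $\mathbb E\,g(c(a^1,\dots,a^p))\le\frac1p\sum_jg(a^j)$ for each function $g$ and all tuples. Then sums of these functions can be minimised in polynomial time (Kolmogorov, Krokhin, and Rolínek 2017; Bulatov 2017; Zhuk 2020). If the functions are finite-valued, the basic linear programming relaxation is exact (Kolmogorov, Thapper, and Živný 2015).

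**(R3)** Take finitely many nonempty relations on a finite set $D$, and a prime $p>|D|$. Suppose that no cyclic operation of arity $p$ preserves them all. Then, for some $\eta>0$, it is NP-hard to distinguish satisfiable constraint instances over these relations from instances in which every assignment violates at least an $\eta$ fraction of the constraints (Barto and Kozik 2012; Jonsson, Krokhin, and Nordh 2009, applied to the core).

**(R4)** For some $\eta>0$, it is NP-hard to estimate the size of a minimum feedback arc set of a loopless digraph $(V,E)$ within $\eta|E|$ (Papadimitriou and Yannakakis 1991; Arora et al. 1998).

We also use three elementary facts.

- *Connectivity.* Any two linear extensions of a finite partial order are joined, within its linear extensions, by swaps of adjacent elements.
- *Merging.* Take a schedule of $X$ and further schedules that agree with it on their goals in $X$. If their goals outside $X$ are pairwise disjoint, they all have a common extension.
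- *Minimax.* Take finitely many vectors with entries in $\mathbb Q\cup\{\infty\}$. If every positive integer weighting of the coordinates gives some vector a nonpositive sum, then some convex combination of the finite vectors is nonpositive in every coordinate.

### A.2 Soundness Proofs

*Proof of Proposition 3.* (a) The users of a resource are the goals whose steps mention it. Let its cost be the least number of its own actions that must be inserted into the schedule to meet all preconditions on its atoms. Let the unary resources count non-idle steps. Projecting a plan onto each resource shows that its length is at least the cost of its schedule. Conversely, actions inserted for different resources do not interfere, so this cost is attained.

(b) Give each goal a static linked list of its resources and ports. Unary predicates record each goal's subplan and progress. They also record each resource's *history*, which is the sequence of (port, subplan, step) triples it has seen. There are finitely many histories per type.

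A step takes a global lock, uses one action per list entry to extend that resource's history, and releases the lock. The action that completes a history $S$ is omitted if $I(S)=\infty$. Otherwise it is followed by $I(S)$ forced dummy actions. Completing step $d$ adds the goal atom. This gives the stated correspondence and length.

Now suppose that some goals are complete and the others are unstarted. An optimal plan for a new goal $x$ uses only actions of $x$. Indeed, when acting alone, $x$ pays only for resources whose other users are complete, and no other goal can change those payments. Such a plan is found by trying each subplan. The greedy procedure therefore builds a serial schedule, which has finite cost under full goal independence. ∎

*Proof of Theorem 6.* Taking $a^1=\dots=a^p$ in (1) and summing over resources gives $\min\Phi_J\le\min\Psi_J$. For a minimiser $f$ of $\Phi_J$ and any $\tau$, we also have

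$$\min\Psi_J\le\mathrm{opt}(J)\le J(\Pi(f,\tau))\le\min\Phi_J.$$

So all these quantities are equal. Since $\psi_I\le\varphi_I$ on $M'$, restricting the operations of $\omega$ to $M'$ meets the hypothesis of (R2) for the functions $\varphi_I$. ∎

### A.3 A Normal Form for Schedules

Sections A.3–A.5 prove Theorem 7. Fix a finite goal-independent library. Choose an inclusion-minimal $M'\subseteq M$ such that restricting subplans to $M'$ changes no problem's optimum. In this section and the next, all schedules use subplans from $M'$.

For schedules $S,S'$ of $X$, write $S\to S'$ if the following holds for every problem whose goals include $X$: when $S$ extends to an optimal schedule, so does $S'$. This is a preorder, and we write $\equiv$ for its equivalence. Call $S$ *saturated* if $S\to S'$ implies $S'\to S$. Let $J[S]$ be the least cost in $J$ of an extension of $S$.

The *sum* of problems concatenates their resource lists. In sums, auxiliary goals are always renamed apart.

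**Lemma 10.**

(a) For each $S$ there is a problem $J_S$ such that $S'$ extends to an optimal schedule of $J_S$ exactly when $S\to S'$.

(b) If $S\to S'$, then $S|Y\to S'|Y$. If also $T$ extends $S$, then $T\to T'$ for some extension $T'$ of $S'$.

(c) Every $S$ has a saturated $S'$ with $S\to S'$. Restrictions of saturated schedules are saturated.

(d) If $S$ is saturated and $S\equiv S'$, then $J[S]=J[S']$ for every $J$ containing their goals.

*Proof.* (a) For each $S'$ with $S\not\to S'$, choose a witnessing problem. Add these to the problem on $X$ with no resources. By merging, $S$ extends to a schedule that is optimal for all summands at once. Hence a schedule is optimal for the sum exactly when it is optimal for each summand, and the claim follows.

(b) Given a problem containing $Y$, rename its other goals away from $X$, and add $X\setminus Y$ as goals that use no resource. Merging gives the first claim. For the second, $S$ extends to an optimal schedule of $J_T$, so $S'$ does too. Restrict that schedule to the goals of $T$.

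(c) The first claim holds because the preorder is finite. Suppose that $T$ is saturated and $T|X\to S'$. By (b), $T\to T'$ for an extension $T'$ of $S'$. Then $T'\to T$, and so $S'\to T|X$.

(d) Let $S_0$ minimise $J[\cdot]$ in the class of $S$. We may assume that $J[S_0]$ is finite. Add more than $J[S_0]$ copies of $J_S$ to $J$. Then $S_0$ extends to an optimal schedule of the sum. So does every equivalent schedule, which must therefore have the same value of $J[\cdot]$. ∎

A *rewriting* maps each schedule to a schedule of the same goals, and commutes with restriction and renaming. It is determined by its values on two-goal schedules, so there are finitely many rewritings.

**Lemma 11.** There is a rewriting $e$ that preserves subplans and satisfies $e\circ e=e$, such that $S\to e(S)$ and $e(S)$ is saturated for every $S$.

*Proof.* A *timed goal* is a subplan with rational times $t_1<\dots<t_d$. A finite set $X$ of timed goals is *separated* if no time occurs twice. It then has a natural schedule $\mathrm{nat}(X)$.

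Consider the schedules $T$ of the countable set of all timed goals such that, for every separated $X$, the schedule $T|X$ is saturated and $\mathrm{nat}(X)\to T|X$. They form a closed subset of a product of finite spaces. Any finitely many of the conditions can be met: schedule the goals involved by time, break ties arbitrarily, and apply Lemma 10(b,c). So the space is compact and nonempty.

By (R1), it contains a schedule invariant under $\mathrm{Aut}(\mathbb Q,<)$. The assignment $\mathrm{nat}(X)\mapsto T|X$ is then a well-defined rewriting. It preserves optimality, so its action on $M'$ is onto by minimality. Some power of it is idempotent, and this power has all the required properties. ∎

The *type* of the step $(x,i)$ is $(m,i)$, where $m$ is the subplan of $x$.

**Lemma 12.** Each step type has a *rank*, a *direction*, and a *leader* among the steps of the same subplan, with the following properties.

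(a) In $e(S)$, steps of different goals are ordered by rank. Types of equal rank have the same direction. Their steps are ordered as their leaders are in $S$ if the direction is forward, and oppositely if it is backward.

(b) Ranks are nondecreasing along each subplan.

(c) Every leader is its own leader and has forward direction.

*Proof.* Call two goals with the same subplan *twins* if, in their two-goal schedule, corresponding steps are adjacent. The orders within these $d$ pairs can be chosen independently.

Suppose that swapping adjacent steps $(x,i)$ and $(y,j)$ of a two-goal schedule changes the order of $u=(x,h)$ and $v=(y,h')$ after rewriting. Replace $x$ by twins $x^-,x^+$ whose $i$th steps lie just before and just after $(y,j)$. Order their other pairs arbitrarily. After rewriting, $v$ lies between $(x^-,h)$ and $(x^+,h)$, in an order that does not depend on the arbitrary choices.

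So, for twins, the output order of the $h$th steps always equals, or always reverses, the input order of the $i$th steps. This determines $i$ and a direction uniquely from the type of $u$. Call step $i$ the leader of $u$. The same argument applies to $v$ and gives it the same direction. Every type receives a leader: the two serial orders of two goals with the same subplan are joined by swaps, and they give opposite output orders to corresponding steps.

Only a swap of their leaders can change the output order of $u$ and $v$. By connectivity, that order is either constant or follows the leaders in the common direction.

Write $u\preceq v$ if some input puts a step of type $u$ before a step of type $v$ of another goal in the output. Serial inputs already give every possible outcome. The relation is total. It is also transitive, because any prescribed serial orders of $x,y$ and of $y,z$ can be realised together. Its classes are the ranks, which proves (a).

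Suppose that $u$ precedes $v$ in a subplan but has higher rank. For two goals $x,y$ with this subplan, the output would satisfy $u_x<v_x<u_y<v_y<u_x$. This contradiction proves (b).

For (c), let $S$ be a schedule of twins and $\ell$ the leader of a step. By (a) and $e(e(S))=e(S)$, the $\ell$th steps have the same order in $S$ and $e(S)$. Hence $\ell$ leads itself in the forward direction. ∎

By (a) and (b), rewriting a serial schedule runs a loop program with one loop per rank. Call this program $\Pi$.

Call $S$ *standard* if $e(S)=S$. Standard schedules are saturated and closed under restriction. A *skeleton* consists of subplans and a linear order of the leaders that is sorted by rank and respects the order within each goal. By Lemma 12, a standard schedule is determined by its skeleton. Every skeleton occurs: insert the other steps and apply $e$. We identify standard schedules with their skeletons.

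A *critical pair* consists of two inequivalent skeletons that differ by one swap of adjacent leaders. A step type is *active* if it takes part in the swap of some critical pair. Connectivity gives the following fact.

> (∗) Skeletons with the same subplans and the same order on active steps are equivalent.

### A.4 Active Steps Imply Hardness

Give each rank its own open interval of $\mathbb Q$, in increasing order. A *point* is a subplan with increasing times for its leaders, each in the interval of its rank. We write $x_i$ for the time of step $i$ of a point $x$. Points with pairwise distinct times determine a skeleton, which we denote by listing them. Any placement of part of a skeleton as points extends to the whole skeleton.

**Lemma 13.** Let $x$ be a point, with disjoint open intervals $U_i$ around the times of its active steps. There is a finite set $Z$ of points such that $(Z,x')\equiv(Z,x)$ implies that $x'$ has the subplan of $x$ and that $x'_i\in U_i$ for every active $i$. The times of $Z$ can avoid any given finite set.

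*Proof.* Let $m$ be the subplan of $x$. By minimality of $M'$, some solvable problem uses $m$ in all its optimal schedules. Take a standard optimal schedule with the fewest uses of $m$. Place it so that one of these uses is $x$, and put the other goals in $Z$. Replacing $x$ by an equivalent $x'$ gives another standard optimal schedule, so $x'$ has subplan $m$.

For each active $i$, take a critical pair on goals $(C,b,x)$ that swaps step $i$ of $x$ with step $j$ of $b$. Place it using our point $x$, and add $C$ to $Z$. Also add $d+1$ pairs $b_s^-,b_s^+$ of copies of $b$, placed as follows. The $j$th steps of each pair lie in $U_i$, just before and just after $x_i$. For every other leader of $b$, the two copies bound a short interval near its original time. Choose all these short intervals to be pairwise disjoint.

The skeletons $(C,b_s^-,x)$ and $(C,b_s^+,x)$ are inequivalent. By Lemma 10(b), the same holds with $x'$ in place of $x$. But $(C,b_s^-)$ and $(C,b_s^+)$ are the same skeleton. By (∗), some active step of $x'$ lies between corresponding steps of $b_s^-$ and $b_s^+$.

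Since $x'$ has at most $d$ steps, there is an $s$ for which it misses all the short intervals. So $x'$ has an active step in $U_i$. This holds for every active $i$. As $x'$ has the same active step types as $x$, in the same order, we get $x'_i\in U_i$.

Small perturbations of $Z$ preserve the argument, so finitely many times can be avoided. ∎

**Lemma 14.** Let $S,S'$ be a critical pair on $(C,x,y)$ that swaps $(x,i)$ and $(y,j)$, with $(x,i)$ first in $S$. We can place $C,x,y$ with $x_i=y_j$ and choose a finite set of points $Z\supseteq C$ with the following property. Suppose that $Z,x',y'$ have distinct times, $(Z,x')\equiv(Z,x)$ and $(Z,y')\equiv(Z,y)$. Then $x',y'$ have the subplans of $x,y$, and

$$(C,x',y')\equiv S\ \text{ if }x'_i<y'_j,\qquad (C,x',y')\equiv S'\ \text{ if }y'_j<x'_i.$$

*Proof.* Place $S$ and move the two adjacent steps to a common time. Around the distinct times of the active steps of $x$ and $y$, choose disjoint intervals that avoid the times of $C$. Let $Z$ consist of $C$ and the sets given by Lemma 13 for $x$ and for $y$. The active steps of $(C,x',y')$ are then ordered as in $S$ or $S'$, and (∗) applies. ∎

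For such a pair, Lemma 10(a) gives four problems:

| Name | Problem | Attached to |
|---|---|---|
| $P(x')$ | $J_{(Z,x)}$ | $Z,x'$ |
| $Q(y')$ | $J_{(Z,y)}$ | $Z,y'$ |
| $\mathrm{Before}(x',y')$ | $J_S$ | $C,x',y'$ |
| $\mathrm{After}(x',y')$ | $J_{S'}$ | $C,x',y'$ |

Points close to $x$ and $y$ extend to optimal schedules of $P$ and $Q$. They also do so for Before or After, according to the order of $x'_i$ and $y'_j$. The next lemma makes the penalty for the wrong order finite. It is the only use of goal independence in the proof of Theorem 7.

**Lemma 15.** If a critical pair exists, then there are a critical pair $T,T'$ and a problem $G$ with $\mathrm{opt}(G)=G[T]<G[T']<\infty$.

*Proof.* Apply Lemma 14. Let $T$ and $T'$ be the skeletons $(Z,x,y)$ obtained by breaking the tie as $x_i<y_j$ and as $y_j<x_i$. They form a critical pair by Lemma 10(b). With new goals $\hat x,\hat y$, put

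$$G=P(\hat x)+Q(\hat y)+\mathrm{Before}(x,\hat y)+\mathrm{After}(\hat x,\hat y)+\mathrm{Before}(\hat x,y).$$

To extend $T$, place $\hat x,\hat y$ near $x,y$ with $x_i<\hat y_j<\hat x_i<y_j$. By merging, all five summands can be optimal at once.

Suppose that $T'$ extended to an optimal schedule. Applying $e$ gives a standard one that still extends $T'$, and all five summands are optimal in it. Lemma 14 gives $x_i<\hat y_j<\hat x_i<y_j$, a contradiction.

It remains to find an extension of $T'$ of finite cost. Add $\hat x$ near $x$ with $\hat x_i<y_j$. Then append all steps of $\hat y$ at the end, using the subplan of $y$. The first and last summands can be made optimal. Each other summand has an optimal schedule that agrees with this one on its attached goals other than $\hat y$. Postponing $\hat y$ in that schedule keeps its cost finite. Merging completes the extension. ∎

**The reduction.** Apply Lemma 14 afresh to $T,T'$. From now on $C$, $Z$, $P$, $Q$ and After refer to this pair, so $G$ is attached to $(C,x,y)$. Let $\delta=G[T']-G[T]$, a positive integer.

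Given a loopless digraph $(V,E)$, take the goals $Z$, a goal $x^v$ for each vertex, and a goal $y^a$ for each arc. For each arc $a=(u,v)$, include $G(C,x^u,y^a)$ and $\delta$ repetitions of the resource list of

$$H_a=P(x^u)+P(x^v)+Q(y^a)+\mathrm{After}(x^v,y^a).$$

Call the resulting problem $J$. Let $\kappa=\mathrm{opt}(G)+\delta\,\mathrm{opt}(H_a)$, which does not depend on $a$, and let $F$ be the size of a minimum feedback arc set. We claim that

$$\mathrm{opt}(J)=\kappa|E|+\delta F.\tag{2}$$

For the upper bound, take a vertex order with $F$ backward arcs. Place the points $x^v$ near $x$, with their $i$th steps in this order. For $a=(u,v)$, place $y^a$ near $y$, with its $j$th step just before $x^v_i$. Every summand of every $H_a$ can then be optimal. Forward arcs cost $\kappa$ and backward arcs cost $\kappa+\delta$.

For the lower bound, take an optimal schedule. If no $H_a$ is optimal in it, then every arc costs at least $\kappa+\delta$, and we are done. Otherwise, by saturation, its restriction to $Z$ is equivalent to the intended skeleton. Lemma 10(b) and $e$ then give a standard optimal schedule whose restriction to $Z$ is exactly that skeleton.

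In this schedule, consider an arc $a=(u,v)$ of cost less than $\kappa+\delta$. Then $H_a$ is optimal, so Lemma 14 applies and gives $y^a_j<x^v_i$. By Lemma 10(d), $(C,x^u,y^a)$ is not equivalent to $T'$, so $x^u_i<y^a_j$. The arcs of cost less than $\kappa+\delta$ therefore form an acyclic subgraph. This proves (2).

By (R4), it is NP-hard to estimate $\mathrm{opt}(J)$ within $\delta\eta|E|$. Since $\mathrm{opt}(J)=O(|E|)$, approximation within some constant factor is NP-hard.

### A.5 The Case of No Active Steps

Suppose that no step type is active. By (∗) and Lemma 10(d), the cost of a standard schedule on each resource depends only on its subplans. Outputs of $\Pi$ are standard, so this cost is $\varphi_I$. Since $e$ preserves optimality,

$$\mathrm{opt}(J)=\min\Phi_J\quad\text{for every }J.\tag{3}$$

We now allow all subplans in $M$ again.

**Lemma 16.** Every problem satisfies $\mathrm{opt}(J)=\min\Psi_J$.

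*Proof.* Let $\mathcal X$ be the set of timed goals with subplans in $M$. We first find a random map $f:\mathcal X\to M'$ such that

$$\mathbb E\,\varphi_I(f(x^1),\dots,f(x^k))\le I(\mathrm{nat}(x^1,\dots,x^k))\tag{4}$$

for every $I$ and every separated tuple for which the right side is finite.

Take finitely many of these conditions, with positive integer weights. They define a problem in which the weights are the multiplicities of the resources. Scheduling its goals by time, with ties broken arbitrarily, costs the weighted sum of the right sides. By (3), some map $f$ does at least as well. Minimax gives a distribution that meets these conditions.

By compactness, the distributions meeting all the conditions form a nonempty compact set. By (R1), one of them is invariant under $\mathrm{Aut}(\mathbb Q,<)$. Fix this distribution.

We claim that the joint distribution of $f$ on a separated tuple depends only on its subplans. By invariance and connectivity, it suffices to consider one swap, between a step of $x^1$ and an adjacent step of another goal at time $t$. Let $x^1(s)$ be $x^1$ with its step moved to a time $s\ne t$ near $t$. Fix values $m_1,\dots,m_k\in M'$. Let $A_s$ indicate that $f(x^1(s))=m_1$, and let $B$ indicate that $f(x^i)=m_i$ for all $i>1$.

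By invariance, $\mathbb E[A_sB]$ has one value $q_-$ for $s<t$ and one value $q_+$ for $s>t$. Also $\mathbb E[A_s^2]$ is constant, and so is $\mathbb E[A_sA_{s'}]$ for $s\ne s'$. Let $\bar A_-$ and $\bar A_+$ be the averages of $A_s$ over $n$ times below and above $t$. Expanding the square gives $\mathbb E(\bar A_--\bar A_+)^2\le2/n$. Therefore

$$|q_--q_+|=\big|\mathbb E[(\bar A_--\bar A_+)B]\big|\le\sqrt{2/n}$$

for every $n$. This proves the claim.

It follows that (4) holds with its right side replaced by $\psi_I$ of the subplans. Given $J$ and a minimiser of $\Psi_J$, represent its goals by separated timed goals with these subplans. Summing over resources gives $\min\Phi_J\le\min\Psi_J$. Now apply (3) and $\min\Psi_J\le\mathrm{opt}(J)$. ∎

**Lemma 17.** Either $\Pi$ is part of a certificate, or $\mathrm{opt}$ is NP-hard to approximate within some constant factor.

*Proof.* View the minimisers of $\Phi_J$, for each solvable $J$, as a relation on $M'$.

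*Case 1: some cyclic operation $c_0$ of arity $p$ preserves all these relations.* Give positive integer weights to the inequalities (1). By minimax, it suffices to find one cyclic $c$ satisfying their weighted sum. For cyclic $c$, both sides of (1) are unchanged by rotating $a^1,\dots,a^p$. So we may assume that the weights are invariant under this rotation.

Build a problem on the goals $M^p\times\mathbb Z_p$. For each inequality and each $t\in\mathbb Z_p$, include, with its weight as multiplicity, the resource of type $I$ whose $i$th port is

$$\big((a_i^1,\dots,a_i^p),\ t+i\big).$$

These goals are distinct because $p$ exceeds the arity. Let $W$ be the weighted sum of the right sides of (1). Consider the $p$ choices of subplans given by the coordinate projections. Their average $\Psi$-cost is $pW$. By Lemma 16 and (3), $\min\Phi\le pW$.

This problem has two commuting symmetries whose $p$th powers are the identity. One shifts the $\mathbb Z_p$ component, and the other rotates the $M^p$ component. If $\sigma$ is either symmetry and $f$ is a minimiser, then $c_0(f,f\sigma,\dots,f\sigma^{p-1})$ is a $\sigma$-invariant minimiser. Doing this for each symmetry in turn gives a minimiser invariant under both. It is a cyclic operation $c:M^p\to M'$, and its weighted left side is at most $W$. So a certificate exists.

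*Case 2: no such operation exists.* There are finitely many cyclic operations of arity $p$, so finitely many of the relations already exclude them all. Apply (R3) to these relations. Let $r$ be their largest arity, and take an instance with $N$ constraints.

Replace each variable by $r|M'|$ goals, its *copies*. For each constraint and each choice of pairwise distinct copies of its arguments, include the problem that defines its relation. Let $K=O(N)$ be the sum of the optima of the included problems.

If the instance is satisfiable, then $\min\Phi=K$. In the other case of (R3), take any choice of subplans, and give each variable the most frequent value among its copies. At least $r$ copies have this value. Each of the at least $\eta N$ violated constraints therefore yields an included problem that is not solved optimally. Hence $\min\Phi\ge K+\eta N$. By (3), this proves hardness. ∎

*Proof of Theorem 7.* If some step type is active, use Section A.4. Otherwise use Lemma 17. In both reductions, after isolated vertices or unused variables are removed, the additive gap is a constant fraction of the size of the constructed problem. So the gap survives the linear term in Proposition 3(b). ∎

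### A.6 Proofs of the Corollaries

*Proof of Corollary 8.* Theorem 6 gives (3) ⇒ (1), and (1) ⇒ (2) is immediate. By Theorem 7, each of (2) and (4) implies (3).

Suppose that a certificate exists. Since $\psi_I\le\varphi_I$ on $M'$, its distribution meets the hypothesis of (R2) for the functions $\psi_I$. Together with Theorem 6, this gives (4).

Under full goal independence, $h_{\rm cp}$ is the dual of the basic linear programming relaxation of $\Psi_J$. So a certificate makes it exact, by (R2). Conversely, if it is always exact, then $\mathrm{opt}$ is computable in polynomial time, and Theorem 7 gives a certificate. ∎

*Proof of Corollary 9.* If some finite sublibrary has no certificate, apply Theorem 7. Otherwise Theorem 6 makes $h_{\rm dec}$ exact, since each problem uses finitely many types.

Suppose that each of the finitely many loop programs failed on some solvable problem. These problems together use a finite sublibrary. The program in its certificate succeeds on all of them, a contradiction. ∎
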